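# Jump point estimation in random design regression: exact tail conditions and optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the size and the location of the largest jump of a regression function $m(x)=\mathbf E\{Y|X=x\}$ from an independent and identically distributed sample. The design may be any distribution whose support is an interval, and $m$ may have infinitely many jumps. We show that a condition on the tails of $Y$ permits consistent estimation if and only if it implies $\mathbf E\,\Phi(|Y|)<\infty$ for one fixed superlinear function $\Phi$. In that case an explicit estimate is strongly consistent, whereas no estimate is consistent under $\mathbf E|Y|<\infty$ alone. We also determine the optimal rate of convergence for the location for every integrable law of $|Y|$. The same estimate attains this rate.

*AMS classification:* Primary 62G08; secondary 62G20.

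*Key words and phrases:* Jump point, individual lower bound, nonparametric regression, rate of convergence, strong consistency.

## 1 Introduction

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a pair $(X,Y)$ of real random variables with $\mathbf E|Y|<\infty$. Write $m(x)=\mathbf E\{Y|X=x\}$, and let $\mu$ be the law of $X$. We work under two assumptions.

**(A1)** The support $S$ of $\mu$ is an interval with nonempty interior. It may be unbounded.

**(A2)** There is a version of $m$ with the following property. For each $\eta>0$ there are a finite set $Z_\eta$ and a number $\delta_\eta>0$ such that
$$|m(x)-m(y)|\le\eta\quad\text{if } x,y\in S,\quad 0<y-x\le\delta_\eta,\quad [x,y]\cap Z_\eta=\emptyset .$$

Functions that are uniformly continuous apart from finitely many jumps satisfy (A2). For compact $S$, (A2) only asks for finite one-sided limits, so the jumps may be dense.

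By the Cauchy criterion, the right and left limits $m^+(z)$ and $m^-(z)$ exist at every interior point $z$ of $S$. Put
$$\Delta(z)=|m^+(z)-m^-(z)|,\qquad \Delta=\sup_{z\in\operatorname{int}S}\Delta(z),\qquad Z^*=\{z\in\operatorname{int}S:\Delta(z)=\Delta\}.$$
We have $\Delta(z)\le\eta$ outside $Z_\eta$, so $\Delta$ is finite. If $\Delta>0$, then $Z^*$ is finite and nonempty, and
$$\Delta':=\sup_{z\in\operatorname{int}S\setminus Z^*}\Delta(z)<\Delta. \tag{1}$$
When $Z^*$ has a single element we call it $z^*$. The task is to estimate $\Delta$ and a point of $Z^*$ from the first $n$ observations.

The closest earlier work is Kohler and Krzyżak (2013), which builds on Kohler, Krzyżak and Walk (2011). It treats strong consistency of a kernel estimate without a design density. Its assumptions are that $S$ is a compact interval, that $m$ is uniformly continuous apart from finitely many jumps, and that $\mathbf E\{|Y|\log_+|Y|\}<\infty$. It gives no rate. For regular fixed designs and sub-Gaussian errors, Boysen et al. (2009) prove strong consistency in the Skorokhod topology for all càdlàg functions.

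The rate $1/n$ for the location is known in more restrictive models; see Müller and Song (1997), Gijbels, Hall and Kneip (1999) and Dempfle and Stute (2002). Seijo and Sen (2011) and Grønneberg, Hermansen and Hjort (2026) develop inference for step function fits when the design has a density. Mukherjee, Banerjee and Ritov (2021) treat a single step with heavy-tailed errors that are symmetric and independent of $X$. There the tails do not affect the rate.

This paper settles how much integrability the problem needs and how the tails of $Y$ determine the attainable accuracy.

* Theorem 1 replaces $t\log_+t$ by any prescribed superlinear function, under (A1) and (A2) only. It also gives a rate for the location, without any smoothness of $m$.
* Theorem 2 shows that such a moment condition is necessary, whatever estimate is used.
* Theorem 3 shows that the rate is optimal for each law of $|Y|$, even among estimates that know this law.

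For tails of order $t^{-q}$, the optimal rate is $n^{-(q-1)/q}$ if $1<q<2$ and $n^{-q/(q+2)}$ if $q>2$.

Several tools are taken from earlier work. Windows with a guaranteed empirical mass, analysed by truncation and the Vapnik–Chervonenkis inequality, are used by Kohler and Krzyżak (2013). Refining a preliminary estimate in a local second step follows Müller and Song (1997) and Gijbels, Hall and Kneip (1999). The proof of Theorem 2 hides a change of the mean in rare large values, as in Bahadur and Savage (1956), and builds $\Phi$ as in de la Vallée Poussin's criterion. Recursive constructions of one bad distribution are a familiar way to refute pointwise consistency; see Sutherland (2026) for a recent example and Dembo and Peres (1994) for a related topological approach. The proof of Theorem 3 combines Le Cam's two-point method with the randomization argument for individual lower bounds in Chapter 3 of Györfi et al. (2002).

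### 1.1 Notation

The indicator of $A$ is $1_A$, the empirical measure of $X_1,\dots,X_n$ is $\mu_n$, and $N(A)=n\mu_n(A)$. We write $y_+=\max\{y,0\}$ and $[y]_T=\max\{-T,\min\{y,T\}\}$, and we set $\operatorname{sign}(0)=1$. A function $\Phi:[0,\infty)\to[0,\infty)$ is called *superlinear* if it is nondecreasing and $\Phi(t)/t\to\infty$ as $t\to\infty$.

Since $\mu$ is arbitrary, we measure location errors by design mass: $d_\mu(x,z)$ is the $\mu$-measure of the open interval between $x$ and $z$.

For an integrable random variable $V\ge0$ let
$$Q_V(u)=\inf\{t\ge0:\mathbf P\{V>t\}\le u\}\qquad(u>0).$$
If $U$ is uniform on $(0,1)$, then $Q_V(U)$ has the law of $V$. Define
$$H_n(p)=\frac1p\int_0^p\min\Big\{Q_V(u),\frac{Q_V(u)^2}{np}\Big\}\,du,\qquad r_n(V)=\min\Big\{p\ge\frac1n: H_n(p)\le1\Big\}. \tag{2}$$
The function $H_n$ is continuous and nonincreasing, and $H_n(p)\le \mathbf EV/p$. Hence the minimum exists.

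### 1.2 Outline

Section 2 constructs the estimate. Section 3 states the three theorems, and Section 4 contains their proofs.

## 2 Definition of the estimate

The only parameter is a positive integer $k_n$. Put $T_n=n^{1/4}$. Starting from $t_0=\min_{i\le n}X_i$, define *cut points*
$$t_j=\min\{t>t_{j-1}:\mu_n((t_{j-1},t])\ge1/k_n\}\qquad(j=1,\dots,J),$$
continuing as long as the set on the right is nonempty. On the *block* $B_j=(t_{j-1},t_j]$ compute
$$a_j=\frac1{N(B_j)}\sum_{i\le n:\,X_i\in B_j}[Y_i]_{T_n}.$$
For $3\le j\le J-2$ define the *window* $W_j=B_{j-2}\cup\dots\cup B_{j+2}$ and the contrast
$$D_j=\min\{|a_{j+1}-a_{j-1}|,\ |a_{j+2}-a_{j-2}|\}.$$
Taking the minimum prevents an exceptional value of $m$ at an atom of $\mu$ from being mistaken for a jump.

Windows in the tails of the design can be long, and we discard them as follows. Let $R_n$ be the largest $R\in\{1,\dots,k_n\}$ such that every window meeting $[-R,R]$ has length at most $1/R$. Put $R_n=0$ if there is no such $R$. Call $j$ and $W_j$ *admissible* if $R_n\ge1$ and $W_j$ meets $[-R_n,R_n]$.

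If no index is admissible, both estimates are zero. Otherwise let $\hat\jmath$ be the smallest maximizer of $D_j$ among the admissible indices, and set
$$\hat\Delta_n=D_{\hat\jmath}.$$

To locate the jump inside the selected window, put
$$\hat\theta=\frac{a_{\hat\jmath+2}+a_{\hat\jmath-2}}2,\qquad\hat\sigma=\operatorname{sign}(a_{\hat\jmath+2}-a_{\hat\jmath-2}),\qquad C_n(t)=\hat\sigma\sum_{i\le n:\,t_{\hat\jmath-3}<X_i\le t}(\hat\theta-Y_i).$$
The estimate $\hat z_n$ is the smallest maximizer of the right-continuous step function $C_n$ on $[t_{\hat\jmath-3},t_{\hat\jmath+2}]$, the closure of $W_{\hat\jmath}$.

## 3 Main results

**Theorem 1** *Let $\Phi$ be superlinear, and choose $k_n$ such that*
$$k_n\to\infty,\qquad k_n\le n^{1/8},\qquad k_n=O\Big(\inf_{t\ge T_n}\Phi(t)/t\Big). \tag{3}$$
*Assume $\mathbf E|Y|<\infty$, (A1) and (A2). Assume further that either*
$$\mathbf E\,\Phi(|Y|)<\infty, \tag{4}$$
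*or there is an integrable random variable $\xi\ge0$ with*
$$\mathbf P\{|Y-m(X)|>t\,|\,X\}\le\mathbf P\{\xi>t\}\quad a.s.\qquad(t\ge0). \tag{5}$$
*Then:*

**a)** *$\hat\Delta_n\to\Delta$ a.s.*

**b)** *If $\Delta>0$, then $\min_{z\in Z^*}|\hat z_n-z|\to0$ a.s.*

**c)** *If $\Delta>0$, then*
$$\min_{z\in Z^*}d_\mu(\hat z_n,z)=O_{\mathbf P}\big(r_n(|Y|)\big).$$
*Under (5) the left-hand side is $O_{\mathbf P}(1/n)$.*

A sequence satisfying (3) always exists. For example, if $\Phi(t)=t\log\log t$ for large $t$, one can take $k_n$ of order $\log\log n$. The rate in c) depends on the actual law of $|Y|$ and not on $\Phi$, so a cautious choice of $\Phi$ costs nothing in the rate. Condition (5) covers every integrable additive error that is independent of $X$.

To describe a general tail condition, let $\mathcal V$ be any nonempty family of integrable nonnegative random variables. Let $\mathcal P(\mathcal V)$ be the class of laws of $(X,Y)$ that satisfy (A1), (A2) and, for some $V\in\mathcal V$,
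$$\mathbf P\{|Y|>t\}\le\mathbf P\{V>t\}\quad\text{for all sufficiently large }t.$$
Let $\mathcal P_0(\mathcal V)$ be the subclass in which $X$ is uniform on $[0,1]$ and $m$ is a step function with at most two jumps and a unique $z^*$.

**Theorem 2** *The following statements are equivalent.*

**(i)** *There is a superlinear $\Phi$ with $\mathbf E\,\Phi(V)<\infty$ for all $V\in\mathcal V$.*

**(ii)** *There are estimates that satisfy a) and b) of Theorem 1 for every law in $\mathcal P(\mathcal V)$.*

**(iii)** *Some estimate converges to $\Delta$ in probability for every law in $\mathcal P_0(\mathcal V)$.*

**(iv)** *Some estimate converges to $z^*$ in probability for every law in $\mathcal P_0(\mathcal V)$.*

*All four statements fail if $\mathcal V$ contains every integrable law on $[0,\infty)$.*

The last theorem matches the rate in Theorem 1 c). Its unfavourable distribution does not change with $n$.

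**Theorem 3** *Let $V\ge0$ with $0<\mathbf EV<\infty$. There is $b>0$ with the following property. For every sequence of estimates $\tilde z_n$ there is a law of $(X,Y)$ such that $X$ is uniform on $[0,1]$, $|Y|$ has the law of $V$, $m(x)=b\operatorname{sign}(x-z^*)$ for some $z^*\in(0,1)$, and*
$$\limsup_{n\to\infty}\mathbf P\{|\tilde z_n-z^*|\ge r_n(V)/4\}\ge\frac38 .$$

**Remark 1.** Splitting the integral in (2) where $Q_V$ crosses $np$ gives the following orders.

| Order of $\mathbf P\{V>t\}$ as $t\to\infty$ | Order of $r_n(V)$ |
|---|---|
| $t^{-q}$, $1<q<2$ | $n^{-(q-1)/q}$ |
| $t^{-2}$ | $(\log n/n)^{1/2}$ |
| $t^{-q}$, $q>2$ | $n^{-q/(q+2)}$ |
| $\exp(-t^\alpha)$, $\alpha>0$ | $(\log n)^{2/\alpha}/n$ |
| $V$ bounded | $1/n$ |

In general, $pH_n(p)\le\mathbf E\{V1_{\{V>\sqrt n\}}\}+\mathbf EV/(p\sqrt n)$. The moment condition of Kohler and Krzyżak therefore yields $r_n=o(1/\log n)$. If $z^*$ is unique and $\mu$ has a density bounded away from zero near $z^*$, the rates in c) also hold for $|\hat z_n-z^*|$.

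**Remark 2.** Atoms require care. Let $\mu$ be the equal mixture of the point mass at $0$ and the uniform law on $[-1,1]$, and let $Y=1_{\{X=0\}}$. Then $\Delta=0$. Consider the one-sided kernel averages of Kohler and Krzyżak (2013) at $x=-h_n/2$, where $h_n$ is their minimal bandwidth. One average is zero and the other tends to one. Their theorem, as stated in the preprint, thus needs a restriction on the values of $m$ at atoms. Theorem 1 needs none.

**Remark 3.** Assumption (A1) cannot be relaxed to allow unions of two intervals, even without noise. Let $Y=1_{\{X>0\}}$, and let $\lambda_k$ be uniform on $[-1,-2^{-k}]\cup[2^{-k},1]$. For a design with such a support, $m$ has a Lipschitz version, so a consistent estimate $\tilde\Delta_n$ must tend to zero.

Start with $\mu^{(1)}=\lambda_1$ and $n_0=0$. Choose $n_k>n_{k-1}$ with $\mathbf P\{\tilde\Delta_{n_k}<1/2\}\ge3/4$ under $\mu^{(k)}$, and put
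$$\mu^{(k+1)}=(1-w_k)\mu^{(k)}+w_k\lambda_{k+1},\qquad w_k=2^{-k-2}/n_k.$$
The limit design has support $[-1,1]$, so its $\Delta$ is $1$. It lies within total variation distance $1/(4n_k)$ of $\mu^{(k)}$. Under the limit design we therefore have $\mathbf P\{\tilde\Delta_{n_k}<1/2\}\ge1/2$ for all $k$.

## 4 Proofs

In Lemmas 1 to 3 the assumptions of Theorem 1 are in force. Almost surely all cut points lie in $S$, and hence so do all windows.

**Lemma 1** *Almost surely $R_n\to\infty$, and each $z\in\operatorname{int}S$ belongs, for all large $n$, to a block $B_j$ with admissible $j$.*

**Proof.** Each component of $\mathbb R\setminus\{t_0,\dots,t_J\}$ has empirical mass less than $1/k_n$. Every nonempty open interval in $S$ has positive $\mu$-measure. By the Glivenko–Cantelli theorem, almost surely each such interval therefore contains a cut point for all large $n$.

Fix $R\in\mathbb N$. Consider the finitely many cells $(i/(7R),(i+1)/(7R))$, $i\in\mathbb Z$, that lie in $S\cap[-R-1,R+1]$. Eventually each of them contains a cut point. A window of length greater than $1/R$ that meets $[-R,R]$ would contain six of these cells. But a window contains only five cut points. Hence $R_n\ge R$ eventually.

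For $z\in\operatorname{int}S$ there are eventually at least three cut points strictly on each side of $z$. Then $z\in B_j$ with $3\le j\le J-2$, and $j$ is admissible once $R_n\ge\max\{1,|z|\}$. □

**Lemma 2** *Put $\bar a_j=\mu(B_j)^{-1}\int_{B_j}m\,d\mu$. Let $e_n$ be the maximum of $|a_j-\bar a_j|$ over all blocks contained in admissible windows. Then $e_n\to0$ a.s.*

**Proof.** Let $\gamma_n$ be the supremum, over products of two intervals, of the absolute difference between the empirical and the true law of $(X,Y)$. This class has shatter coefficient at most $(n+1)^4$. The Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi (1996), Theorem 12.5) gives
$$\mathbf P\{\gamma_n>\epsilon\}\le8(n+1)^4e^{-n\epsilon^2/32}.$$
By the Borel–Cantelli lemma, $\gamma_n=O(\sqrt{\log n/n})$ a.s. Thus $k_nT_n\gamma_n\to0$ a.s.

For an interval $B$ put
$$\nu(B)=\mathbf E\{[Y]_{T_n}1_B(X)\},\qquad \nu_n(B)=\frac1n\sum_{i=1}^n[Y_i]_{T_n}1_B(X_i).$$
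The identity $[y]_T=\int_0^T(1_{\{y>t\}}-1_{\{y<-t\}})\,dt$ shows that $|\nu_n(B)-\nu(B)|\le2T_n\gamma_n$ for all $B$. Every block $B$ has $\mu_n(B)\ge1/k_n$. So for large $n$ every block satisfies $\mu(B)\ge1/(2k_n)$ and
$$\Big|\frac{\nu_n(B)}{\mu_n(B)}-\frac{\nu(B)}{\mu(B)}\Big|\le\frac{|\nu_n(B)-\nu(B)|+T_n|\mu_n(B)-\mu(B)|}{\mu_n(B)}\le3k_nT_n\gamma_n .$$

It remains to bound the truncation error, which is at most
$$\frac1{\mu(B)}\int_B\mathbf E\{(|Y|-T_n)_+|X=x\}\,\mu(dx). \tag{6}$$
Under (4), condition (3) bounds (6) by
$$2k_n\mathbf E(|Y|-T_n)_+=O\big(\mathbf E\{\Phi(|Y|)1_{\{|Y|>T_n\}}\}\big)\to0 .$$

Now assume (5). On each of the finitely many components of $S\setminus Z_1$, (A2) gives $|m(x)-m(y)|\le1+|x-y|/\delta_1$. Hence $|m(x)|\le C(1+|x|)$ on $S$ for some constant $C$. Admissible windows lie in $[-k_n-1,k_n+1]$, so $|m|\le T_n/2$ on them for large $n$. For their blocks, (6) is then at most $\mathbf E(\xi-T_n/2)_+\to0$. □

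**Lemma 3** *Almost surely $\hat\Delta_n\to\Delta$. If $\Delta>0$, then almost surely, for all large $n$, the window $W_{\hat\jmath}$ contains a point $\zeta_n\in Z^*$ such that*
$$\operatorname{sign}(x-\zeta_n)\,\hat\sigma\,(m(x)-\hat\theta)\ge\Delta/4\qquad(x\in W_{\hat\jmath}\setminus\{\zeta_n\}). \tag{7}$$

**Proof.** We argue on the event on which Lemmas 1 and 2 hold. Fix $\eta>0$. For large $n$ we have $e_n\le\eta$, and each admissible window has length at most $\delta_\eta$ and contains at most one point of $Z_\eta$. Let $j$ be admissible, and call $B_{j-1}\cup B_j\cup B_{j+1}$ its core.

If the core misses $Z_\eta$, then $|\bar a_{j+1}-\bar a_{j-1}|\le\eta$, and so
$$D_j\le3\eta. \tag{8}$$

Suppose the core contains $z\in Z_\eta$. Then $z\in\operatorname{int}S$. By (A2), $m$ is within $\eta$ of $m^-(z)$ on $W_j\cap(-\infty,z)$ and within $\eta$ of $m^+(z)$ on $W_j\cap(z,\infty)$. Consequently
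$$|a_{j\pm2}-m^\pm(z)|\le2\eta\qquad\text{and}\qquad D_j\le\Delta(z)+4\eta. \tag{9}$$
If $z\in B_j$, then also $|a_{j\pm1}-m^\pm(z)|\le2\eta$, and so
$$D_j\ge\Delta(z)-4\eta. \tag{10}$$

Since $\eta$ is arbitrary, (8) and (9) give $\limsup\hat\Delta_n\le\Delta$. This settles the case $\Delta=0$. For $0<\eta<\Delta$ we have $Z^*\subseteq Z_\eta$. Applying Lemma 1 and (10) to a point of $Z^*$ gives $\liminf\hat\Delta_n\ge\Delta$.

For the second assertion take $\eta=(\Delta-\Delta')/12$, with $\Delta'$ from (1). Eventually $D_{\hat\jmath}>\Delta'+4\eta$. By (8) and (9), the core of $\hat\jmath$ then contains some $\zeta_n\in Z^*$. By (9),
$$\hat\sigma=\operatorname{sign}(m^+(\zeta_n)-m^-(\zeta_n)),\qquad\Big|\hat\theta-\frac{m^+(\zeta_n)+m^-(\zeta_n)}2\Big|\le2\eta .$$
The left-hand side of (7) is therefore at least $\Delta/2-3\eta\ge\Delta/4$. □

**Lemma 4** *Let $V\ge0$ be integrable and $r_n=r_n(V)$. Then $r_n\to0$, and*
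$$H_n(Mr_n)\le2/M\qquad(M\ge1).$$
*If $\mathbf EV>0$, there is $\kappa>0$ with $\kappa\le H_n(r_n)\le1$ for all large $n$.*

**Proof.** Write $Q=Q_V$. For fixed $p>0$, dominated convergence gives $H_n(p)\to0$. Hence $r_n\to0$.

Let $p=r_n$. As $Q$ is nonincreasing, $\min\{Q(p),Q(p)^2/(np)\}\le H_n(p)\le1$. Since $np\ge1$, this implies $Q(p)^2\le np$. Splitting the integral at $p$, we get
$$Mp\,H_n(Mp)\le pH_n(p)+Mp\,\frac{Q(p)^2}{nMp}\le2p .$$

If $\mathbf EV>0$, choose $u_0>0$ with $Q(u_0)>0$, and put $\kappa=\min\{1,Q(u_0)^2\}$. If $r_n>1/n$, then $H_n(r_n)=1$ by continuity. If $r_n=1/n\le u_0$, then $H_n(r_n)\ge\min\{Q(u_0),Q(u_0)^2\}\ge\kappa$. □

**Lemma 5** *Let $\mathbf E|Y|<\infty$, $z\in\mathbb R$ and $\alpha>0$. Let $\mathcal I$ be either $\{(z,t]:t>z\}$ or $\{(t,z):t<z\}$. Put $\varepsilon_i=Y_i-m(X_i)$ and*
$$\pi_n(p)=\mathbf P\Big\{\exists I\in\mathcal I:\ \mu(I)\ge p,\ \Big|\sum_{i\le n:\,X_i\in I}\varepsilon_i\Big|\ge\alpha N(I)\Big\}.$$
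*Then $\pi_n(Mr_n(|Y|))\le C/M$ for all $n$ and all $M\ge1$, where $C$ depends only on $\alpha$. Under (5), $\sup_n\pi_n(M/n)\to0$ as $M\to\infty$.*

**Proof.** Let $E_p$ be the event defining $\pi_n(p)$, restricted to intervals with $p\le\mu(I)<2p$. Then
$$\pi_n(p)\le\sum_{l\ge0}\mathbf P(E_{2^lp}).$$

Fix $p$ for which such intervals exist, and put $s=np$. The intervals are nested, so their union $A$ has $\mu(A)\le2p$ and their intersection $A'$ has $\mu(A')\ge p$. Chebyshev's inequality gives $\mathbf P\{N(A')<s/2\}\le4/s$. Outside this event, all the intervals under consideration satisfy $N(I)\ge s/2$.

Given $X_1,\dots,X_n$, order the observations in $A$ by their distance from $z$. Sums over our intervals are then partial sums of conditionally independent variables. Kolmogorov's maximal inequality therefore applies to conditionally centred summands.

For the first assertion, write $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$. Here $\varepsilon_i'$ and $\varepsilon_i''$ are $Y_i1_{\{|Y_i|\le s\}}$ and $Y_i1_{\{|Y_i|>s\}}$, each centred at its conditional mean given $X_i$. On $E_p\cap\{N(A')\ge s/2\}$, either some partial sum of the $\varepsilon_i'$ has absolute value at least $\alpha s/4$, or $\sum_{X_i\in A}|\varepsilon_i''|\ge\alpha s/4$. The inequalities of Kolmogorov and Markov give
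$$\mathbf P(E_p)\le\frac4s+\frac{16n}{\alpha^2s^2}\mathbf E\{Y^21_{\{|Y|\le s\}}1_A(X)\}+\frac{8n}{\alpha s}\mathbf E\{|Y|1_{\{|Y|>s\}}1_A(X)\}.$$
Let $h(y)=\min\{y,y^2/s\}$, and let $H_n$ refer to $V=|Y|$. Since $h$ is increasing and $\mu(A)\le2p$,
$$\mathbf E\{h(|Y|)1_A(X)\}\le\int_0^{2p}h(Q_{|Y|}(u))\,du\le2pH_n(p).$$
Thus $\mathbf P(E_p)\le4/s+C_1H_n(p)$, with $C_1$ depending only on $\alpha$. For $p=2^lMr_n(|Y|)$, Lemma 4 bounds this by $(4+2C_1)/(2^lM)$. Summing over $l$ proves the first assertion.

Now assume (5). Let $M$ be so large that $\mathbf E(\xi-M)_+\le\alpha/2$, and let $s\ge M$. Then $|\mathbf E\{[\varepsilon_i]_s|X_i\}|\le\alpha/2$. The probability that some $i$ has $X_i\in A$ and $|\varepsilon_i|>s$ is at most
$$2s\,\mathbf P\{\xi>s\}\le2\,\mathbf E\min\{\xi^2,s^2\}/s.$$
Suppose there is no such $i$ and $E_p\cap\{N(A')\ge s/2\}$ occurs. Then, for an interval $I$ witnessing $E_p$, the sum of the conditionally centred variables $[\varepsilon_i]_s$ has absolute value at least $\alpha N(I)/2\ge\alpha s/4$. Kolmogorov's inequality yields
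$$\mathbf P(E_p)\le\frac4s+\Big(2+\frac{32}{\alpha^2}\Big)\frac{\mathbf E\min\{\xi^2,s^2\}}s .$$
For $s_l=2^lM$, summing geometric series gives
$$\sum_{l\ge0}\frac{\min\{\xi^2,s_l^2\}}{s_l}\le\min\Big\{4\xi,\frac{2\xi^2}M\Big\}.$$
The second assertion follows by dominated convergence. □

**Proof of Theorem 1.** Part a) is contained in Lemma 3. Part b) follows from Lemmas 1 and 3, because $|\hat z_n-\zeta_n|\le1/R_n$.

For c), suppose that (7) holds. By Lemma 3 this has probability tending to one. If $\hat z_n>\zeta_n$, put $I=(\zeta_n,\hat z_n]$. Then
$$0\le C_n(\hat z_n)-C_n(\zeta_n)\le-\frac\Delta4N(I)-\hat\sigma\sum_{X_i\in I}\varepsilon_i .$$
If $\hat z_n<\zeta_n$, put $I=(\hat z_n,\zeta_n)$ and compare with the left limit of $C_n$ at $\zeta_n$:
$$0\ge C_n(\zeta_n-)-C_n(\hat z_n)\ge\frac\Delta4N(I)-\hat\sigma\sum_{X_i\in I}\varepsilon_i .$$
Observations at $\zeta_n$ itself enter neither comparison. In both cases
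$$\Big|\sum_{X_i\in I}\varepsilon_i\Big|\ge\frac\Delta4N(I)\qquad\text{and}\qquad\mu(I)\ge d_\mu(\hat z_n,\zeta_n).$$
Apply Lemma 5 with $\alpha=\Delta/4$ on both sides of each point of $Z^*$. This gives
$$\limsup_{n\to\infty}\mathbf P\Big\{\min_{z\in Z^*}d_\mu(\hat z_n,z)\ge Mr_n(|Y|)\Big\}\le\frac{2C|Z^*|}M .$$
Under (5), the second assertion of Lemma 5 gives the rate $1/n$ in the same way. □

**Proof of Theorem 2.** Assume (i). For a law in $\mathcal P(\mathcal V)$, the variable $|Y|$ is stochastically dominated by the maximum of a constant and some $V\in\mathcal V$. Hence (4) holds, and Theorem 1 gives (ii). Statement (ii) clearly implies (iii) and (iv).

Now assume (iii) or (iv). We derive (i) in three steps.

*Step 1: a sequence of scales determined by the estimate.* Let
$$m_0=1_{(1/2,1]},\qquad m_k=m_0+2\cdot1_{[0,2^{-k}]}\quad(k\ge2).$$
The pair $(\Delta,z^*)$ equals $(1,1/2)$ for $m_0$ and $(2,2^{-k})$ for $m_k$. Under (iii), let $F_n$ be the set of samples on which the estimate exceeds $3/2$. Under (iv), let $F_n$ be the set on which it is below $3/8$. For $P\in\mathcal P_0(\mathcal V)$ we then have
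$$P^n(F_n)\to0\ \text{ if }m=m_0,\qquad P^n(F_n)\to1\ \text{ if }m=m_k\text{ for some }k\ge2. \tag{11}$$

A *pattern* $c$ is a finite, possibly empty, list of triples $(s_l,p_l,\nu_l)$ with two properties. The numbers $1/4\ge p_1>s_1\ge p_2>s_2\ge\dots$ are positive rationals. Each $\nu_l$ is a law with mean zero, finite support in $\mathbb Q$ and rational weights. Let $s(c)$ be the last $s_l$, with $s(c)=1/4$ for the empty list.

Define a law $P_c$ as follows. The variable $X$ is uniform on $[0,1]$. Given $X=x\in(s_l,p_l]$, the variable $Y$ has law $\nu_l$. For all other $x$ we put $Y=m_0(x)$. The regression function is $m_0$. The same definition applies to an infinite list, provided the resulting $Y$ is integrable.

If $2^{-k}\le s(c)$, let $P_{c,k}$ be obtained from $P_c$ by setting $Y=2$ on $\{X\le2^{-k}\}$. This law has a bounded response and regression function $m_k$, so it belongs to $\mathcal P_0(\mathcal V)$.

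There are only countably many patterns, say $c_1,c_2,\dots$. By (11), for each $k\ge2$ we can choose $n_k\ge2^k$ such that
$$P_{c_i,k}^{n_k}(F_{n_k})\ge3/4\qquad\text{for all }i\le k\text{ with }2^{-k}\le s(c_i). \tag{12}$$
Put $u_k=1/(8n_k)$.

*Step 2: these scales control every tail in $\mathcal V$.* We claim that each $V\in\mathcal V$ satisfies
$$\int_0^{u_k}Q_V(u)\,du\le2^{1-k}\qquad\text{for all sufficiently large }k. \tag{13}$$
Suppose that, for some $V$, the inequality fails for infinitely many $k$. We build an infinite list recursively, starting with the empty pattern and $v=1$.

Given the current pattern $c=c_i$ and the current $v>0$, choose $k\ge i$ larger than all earlier choices, such that the inequality in (13) fails, $2^{-k}\le s(c)$ and $u_k\le v$. Write $p=2^{-k}$ and $u=u_k$, so that $u\le p/8$.

The function $Q_V$ is monotone and $\int_0^uQ_V>2p$. Hence there are a rational $v'\in(0,u)$ and a step function $f$ on $(v',u]$, with rational values and break points, such that $0\le f\le Q_V$ and $\int f>2p$. After multiplying $f$ by a rational factor in $(0,1)$, we have
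$$\int_{v'}^uf(w)\,dw=2(p-2u+v').$$
Let $g=-f$ on $(v',u]$ and $g=2$ on $(u,v'+p-u]$. Let $\nu$ be the law of $g(U)$, where $U$ is uniform on $(v',v'+p-u]$. Then $\nu$ has mean zero. Append $(u,p,\nu)$ to $c$, replace $v$ by $v'$, and repeat.

Let $P$ be the law defined by the resulting infinite list. At each stage, the interval $(u,p]$ has the same length as the range of $U$. So for $t\ge2$ that stage contributes to $P\{|Y|>t\}$ exactly the length of $\{w\in(v',u]:f(w)>t\}$. The intervals $(v',u]$ of different stages are disjoint, and $f\le Q_V$. Therefore
$$P\{|Y|>t\}\le\mathbf P\{V>t\}\qquad(t\ge2).$$
Thus $P\in\mathcal P_0(\mathcal V)$, and its regression function is $m_0$.

Consider a stage that starts from $c$ and uses $k$. The laws $P$ and $P_{c,k}$ can be coupled so that they differ only if $X\le u$, or if $X\in(u,p]$ and the response under $P$ is not $2$. This has probability at most $2u_k$. By (12),
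$$P^{n_k}(F_{n_k})\ge\frac34-2n_ku_k=\frac12 .$$
This holds at every stage, which contradicts (11). So (13) is true.

*Step 3: construction of $\Phi$.* Put $\tau_k=k/u_k$ and
$$\Phi(t)=\sum_{k\ge2}(t-\tau_k)_+ .$$
This function is finite and superlinear, and it does not depend on $V$. Let $V\in\mathcal V$. For $k\ge\mathbf EV$, Markov's inequality gives $\mathbf P\{V>\tau_k\}\le u_k$. Hence $\mathbf E(V-\tau_k)_+\le\int_0^{u_k}Q_V$, and (13) gives $\mathbf E\,\Phi(V)<\infty$. This proves (i).

For the last assertion, let $\Phi$ be any superlinear function. Choose $1\le y_1<y_2<\dots$ with $\Phi(y_k)\ge2^ky_k$. Let $\mathbf P\{V=y_k\}=2^{-k}/y_k$, with the remaining mass at zero. Then $\mathbf EV=1$ and $\mathbf E\,\Phi(V)=\infty$. So (i) fails for the family of all integrable laws. □

**Proof of Theorem 3.** Write $Q=Q_V$, and take $\kappa$ from Lemma 4. By that lemma we can choose $n_1<n_2<\dots$ so that the numbers $p_k=r_{n_k}(V)$ satisfy $p_1\le1/2$, $\int_{p_1}^1Q\ge\mathbf EV/2$ and, for $k\ge1$,
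$$p_{k+1}\le\frac1{128n_k},\qquad\int_{p_{k+1}}^{p_k}Qg_k\ge\frac{\kappa p_k}2,\qquad\text{where }g_k(u)=\min\Big\{1,\frac{Q(u)}{n_kp_k}\Big\}.$$
Here we used $\int_0^{p_k}Qg_k=p_kH_{n_k}(p_k)$ and the integrability of $Q$. Note that $p_{k+1}\le p_k/128$.

Put $p_0=1$ and $g_0=1$. For $k\ge0$ let $A_k$ be the average of $Qg_k$ over $(p_{k+1},p_k)$. Define
$$b=\min\{\kappa,\mathbf EV\}/16,\qquad\beta_k=b/A_k\le1/8 .$$

*A family of distributions.* For $\omega\in\{-1,1\}^{\mathbb N}$ we define nested closed intervals $K_k$ of length $p_k$. Let $K_0=[0,1]$, and let $K_1$ be centred at $1/2$. For $k\ge1$, let $K_{k+1}$ lie at the left end of $K_k$ if $\omega_k=-1$ and at the right end if $\omega_k=1$. Let $z_\omega\in(0,1)$ be the common point of these intervals.

Under $P_\omega$ the variable $X$ is uniform on $[0,1]$. Given $X=x\in K_k\setminus K_{k+1}$, draw $U$ uniformly from $(p_{k+1},p_k)$. Then draw $\sigma\in\{-1,1\}$ with
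$$\mathbf E\{\sigma\,|\,X=x,U\}=\operatorname{sign}(x-z_\omega)\,\beta_kg_k(U),$$
and put $Y=\sigma Q(U)$.

The set $K_k\setminus K_{k+1}$ has length $p_k-p_{k+1}$. Hence $U$ is uniform on $(0,1)$, and $|Y|$ has the law of $V$. By the choice of $\beta_k$, the regression function is $b\operatorname{sign}(x-z_\omega)$.

*Two neighbouring distributions.* Let $\omega$ and $\omega'$ differ only in coordinate $k\ge1$, and write $n=n_k$. We bound the Hellinger affinity $\rho=\int\sqrt{dP_\omega\,dP_{\omega'}}$ of the two laws of $(X,U,\sigma)$.

The conditional laws given $X=x$ agree for $x\notin K_k$. The two possible positions of $K_{k+1}$ have total length $2p_{k+1}$. On the rest of $K_k$, the laws of $U$ agree and the conditional means of $\sigma$ are $\pm\beta_kg_k(U)$. Two laws on $\{-1,1\}$ with means $\pm a$ have affinity $\sqrt{1-a^2}\ge1-a^2$. Using $g_k^2\le Qg_k/(np_k)$, we obtain
$$1-\rho\le2p_{k+1}+\beta_k^2\int_0^{p_k}g_k^2\le\frac1{64n}+\frac{H_n(p_k)}{64n}\le\frac1{32n}.$$
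The total variation distance between the laws of the two samples is therefore at most $(1-\rho^{2n})^{1/2}\le1/4$. Moreover,
$$|z_\omega-z_{\omega'}|\ge p_k-2p_{k+1}>p_k/2 .$$

*Conclusion.* Put $f_k(\omega)=P_\omega^{n_k}\{|\tilde z_{n_k}-z_\omega|\ge p_k/4\}$. No point is at distance less than $p_k/4$ from both $z_\omega$ and $z_{\omega'}$. Hence $f_k(\omega)+f_k(\omega')\ge3/4$.

Now let the coordinates of $\omega$ be independent fair signs. Then $\mathbf Ef_k(\omega)\ge3/8$ for every $k$. Fatou's lemma, applied to $1-f_k$, gives $\mathbf E\limsup_kf_k(\omega)\ge3/8$. So some $\omega$ satisfies $\limsup_kf_k(\omega)\ge3/8$, and $P_\omega$ has all the required properties. □
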